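\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Regret and Violation Bounds for\\ Two-Point Bandit Convex Optimization with Hard Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hikima (2023) analyzed a penalized proximal method for bandit convex optimization with two loss evaluations per round. For $c\in[\frac12,1)$, the main result bounds the regret by $O(d^2T^{\max\{c,1-c\}})$, and the cumulative hard constraint violation by $O(d^2)$ for a fixed constraint and $O(d^2T^{1-c/2})$ for time-varying constraints. We give a short, self-contained proof. A reflection of the sphere shows that the mean of the gradient estimator in any direction is an average of chord slopes, so no smoothing, Stokes' theorem or surrogate loss is needed. The three bounds then come from one inequality, summed with three sequences of weights. The same argument lowers $d^2$ to $d$ in both violation bounds and removes a factor $\sqrt{\log T}$ in the strongly convex case. The original statement needs three corrections, which we make and show to be necessary.
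\end{abstract}

\section{Introduction}

In Bandit Convex Optimization (BCO) with constraints, a learner picks points $x_1,\dots,x_T$ in a convex set $\cX\subseteq\R^d$. Round $t$ comes with a convex loss $f_t$ and a convex constraint $g_t(x)\le0$. Under two-point feedback, the learner chooses $x_t$ and then sees the function $g_t$, but only two values of $f_t$. It tries to keep two quantities small: the regret against the best fixed feasible point, and the cumulative \emph{hard} violation $\sum_t\max\{g_t(x_t),0\}$, in which slack in one round gives no credit in another.

\citet{hikima} treats this problem by feeding a two-point gradient estimate to the rectified penalty method of \citet{guo}. The main result is Theorems~1 and~2 of that paper. We give a simpler proof of both, for the same algorithm and the whole range of its parameters.

\subsection{Related work}

Online Convex Optimization (OCO) with long-term constraints was studied by \citet{mahdavi}, and \citet{yuan} introduced the hard violation. With full information, \citet{guo} obtain $O(\sqrt T)$ regret, with violation $O(1)$ for a fixed constraint and $O(T^{3/4})$ for time-varying constraints.

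Other algorithms now do better for time-varying constraints under full information. \citet{sinha} reach $O(\sqrt T\log T)$ violation by combining an exponential potential with adaptive gradient descent. \citet{vaze} project onto the intersection of all past constraint sets. Geometric arguments show that this gives violation $O(T^{1/3})$ in the plane \citep{bala} and $O(\sqrt T)$ in any fixed dimension \citep{sarkar}. These analyses do not cover the method considered here.

With bandit feedback, the standard analysis averages the loss over a ball and identifies the gradient of the average by Stokes' theorem \citep{flaxman,lattimore}. \citet{agarwal} use this for two-point feedback, and \citet{yi} use two-point estimates for distributed problems with cumulative constraints. The only earlier proof that we know of the theorem treated here is Hikima's. It smooths the loss, builds a random surrogate from the smoothed loss, and applies the self-bounding lemma of \citet{guo} to the surrogate.

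\begin{table}[t]
\centering\small
\caption{Bounds for the penalized proximal method with two-point feedback, read with the corrections of Section~\ref{sec:contribution}.}
\label{tab}
\begin{tabular}{l|lccc}\hline
Reference & Loss & Regret & Violation (fixed) & Violation (varying)\\\hline\hline
\citet{hikima} & convex & $O(d^2T^{c})$ & $O(d^2)$ & $O(d^2T^{1-c/2})$\\
 & str.-convex & $O(d^2\log T)$ & $O(d^2)$ & $O(d^2\sqrt{T\log T})$\\\hline
This paper & convex & $O(T^c+d^2T^{1-c})$ & $O(d)$ & $O(dT^{1-c/2})$\\
 & str.-convex & $O(d^2\log T)$ & $O(d)$ & $O(d\sqrt T)$\\\hline
\end{tabular}
\end{table}

\subsection{Contribution}\label{sec:contribution}

The proof is simpler in two places, and it invokes no result from the papers above. Table~\ref{tab} lists the bounds it gives.

First, the bandit part reduces to the monotonicity of the slopes of a convex function on a line (Lemma~\ref{lem:chord}). This replaces the smoothed loss, its gradient formula, its approximation bound, the surrogate loss and the Lipschitz estimate for the surrogate. No function is differentiated. The conclusion of the lemma is known from smoothing, but we have not seen this proof of it.

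Second, we keep the penalty and the squared step length together in one inequality (Lemma~\ref{lem:step}). Each bound is then a single weighted sum. In particular, the time-varying case needs neither the bound for fixed constraints nor a separate estimate of the total squared movement.

The other ingredients are not new. Lemma~\ref{lem:step} rests on the usual three-point inequality for proximal steps \citep{chen}. From \citet{guo} we take the use of the lower bound on the multiplier, and the idea of paying for $g_t(x_t)-g_t(x_{t+1})$ with the squared step length. Weighted telescoping is as in \citet{zinkevich}.

Theorem~1 of \citet{hikima} is not correct exactly as printed. Appendix~\ref{app} gives a counterexample for each of the following points.
\begin{enumerate}
\item The regret bound holds in expectation, and not on every sample path.
\item The constant for a fixed constraint must include the violation at $x_1$ and $x_2$, which are chosen without regard to the constraint.
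\item The algorithm optimizes over a shrunken copy of $\cX$, and the comparator must lie in that copy, as the original proof tacitly assumes. We also show that shrinking the query points instead gives the same bounds for \emph{every} feasible comparator in $\cX$.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} fixes the setting and treats the estimator. Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:analysis} proves the bounds, and Section~\ref{sec:concl} concludes. The appendix is not used in the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean, $\Sph$ is the unit sphere of $\R^d$, and $[a]_+=\max\{a,0\}$. We write $\E_t$ for expectation given the random choices made before round $t$.

\subsection{Assumptions}

The functions $f_t,g_t:\cX\to\R$ are fixed before play begins. The assumptions are those of \citet{hikima}.

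\begin{assumption}[Domain]\label{ass:X}
The set $\cX$ is nonempty, closed and convex, with diameter at most $D$.
\end{assumption}
\begin{assumption}[Losses]\label{ass:f}
Every $f_t$ is convex and $F$-Lipschitz.
\end{assumption}
\begin{assumption}[Constraints]\label{ass:g}
Every $g_t$ is convex and $G$-Lipschitz.
\end{assumption}

\subsection{Offline problem and performance metrics}

A point $x\in\cX$ is \emph{feasible} if $g_t(x)\le0$ for all $t\le T$. We assume that such a point exists, and let $x^\star$ minimize $\sum_tf_t$ over the feasible points. The regret and the hard violation are
\[
R_T=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(x^\star)\bigr),\qquad V_T=\sum_{t=1}^T[g_t(x_t)]_+ .
\]

\subsection{Gradient estimator}

\begin{lem}\label{lem:chord}
Let $f:\cX\to\R$ be convex and $F$-Lipschitz, let $x,x^\star\in\cX$, and let $\delta>0$. Suppose that every point of the sphere $z+\delta\Sph$ lies in $\cX$ and within distance $\rho$ of $x$. For $u$ uniform on $\Sph$, put
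\[
v=\frac{d}{2\delta}\bigl[f(z+\delta u)-f(z-\delta u)\bigr]u .
\]
Then $\|v\|\le dF$ and $f(x)-f(x^\star)\le\E\ip{v}{x-x^\star}+2F\rho$.
\end{lem}

\begin{proof}
The norm bound is the Lipschitz condition. Extend $f$ to a convex $F$-Lipschitz function on $\R^d$ by $y\mapsto\inf_{p\in\cX}\{f(p)+F\|y-p\|\}$. Write $x^\star-x=\ell e$ with $\ell\ge0$ and $e\in\Sph$. Let $\tau=\ip ue$, which is almost surely nonzero, and let $u'=u-2\tau e$ be the reflection of $u$ in $e^\perp$.

The pairs $(-u,\tau)$ and $(u',\tau)$ have the same law, since each consists of a uniform point of $\Sph$ and minus its $e$-coordinate. Hence
\[
\E\ip{v}{x^\star-x}=\E\bigl[d\,\tau^2\cdot\ell S\bigr],\qquad\text{where}\quad
S=\frac{f(z+\delta u)-f(z+\delta u')}{2\delta\tau}.
\]
The number $S$ is the slope of $f$ along a chord of the sphere parallel to $e$. Let $y$ be the endpoint of this chord with the larger $e$-coordinate. Slopes of a convex function are nondecreasing along a line, so
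\[
\ell S\le f(y+\ell e)-f(y)\le f(x^\star)-f(x)+2F\rho,
\]
where the last step uses $\|y+\ell e-x^\star\|=\|y-x\|\le\rho$. Finally $d\,\E[\tau^2]=1$ by symmetry.
\end{proof}

\section{The Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is the method of \citet{hikima}, written with a general search set $\cK$ and query center $z_t$.

\begin{algorithm}[ht]
\caption{Rectified penalty method with two-point feedback}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Positive sequences $\alpha_t,\gamma_t,\eta_t$, a radius $\delta>0$, a point $x_1\in\cX$, and $\lambda_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t$ and observe $g_t$.
\STATE If $t\ge2$, set $\lambda_t=\max\{\lambda_{t-1}+\gamma_t[g_t(x_{t-1})]_+,\ \eta_t\}$.
\STATE Draw a fresh uniform $u_t\in\Sph$ and set $v_t=\frac d{2\delta}[f_t(z_t+\delta u_t)-f_t(z_t-\delta u_t)]u_t$.
\STATE Let $x_{t+1}$ minimize $\varphi_t(x)=\ip{v_t}{x}+\lambda_t\gamma_t[g_t(x)]_++\frac{\alpha_t}2\|x-x_t\|^2$ over $\cK$.
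\ENDFOR
\end{algorithmic}
\end{algorithm}

The queries are kept in $\cX$ by shrinking toward the origin. This device is due to \citet{flaxman}, and it presupposes that $\cX$ contains a ball of some radius $r>0$ about the origin. We treat two versions at once.

\begin{description}
\item[Version A (Hikima's algorithm).] Take $\cK=(1-\xi)\cX$, $z_t=x_t$ and $\delta=1/T$. Here $\xi\in(0,1)$ and $x_1$ are such that the $\delta$-balls about $x_1$ and about the points of $\cK$ lie in $\cX$. For this version we assume $x^\star\in\cK$.
\item[Version B (no restriction on $x^\star$).] Take $\cK=\cX$, $z_t=(1-\xi)x_t$ and $\delta=r\xi$, with $\xi=\min\{1,1/(DT)\}$. A query point has the form $(1-\xi)x_t+\xi p$ with $p\in r\Sph\subseteq\cX$, so it lies in $\cX$ and within $\xi D$ of $x_t$.
\end{description}

In both versions $x^\star\in\cK\subseteq\cX$, and Lemma~\ref{lem:chord} applies in every round with $\rho=1/T$. The analysis uses nothing else about them, and all our theorems hold for both.

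\section{Theoretical Analysis}\label{sec:analysis}

Put
\[
L=dF,\qquad \mu_t=\frac{\eta_t\gamma_t}{\alpha_t},\qquad s_t=\|x_{t+1}-x_t\|,\qquad a_t=\tfrac12\|x_t-x^\star\|^2,\qquad \Delta_t=a_t-a_{t+1}.
\]
Since $0\le a_t\le D^2/2$, every monotone sequence of nonnegative weights satisfies
\begin{equation}\label{eq:tele}
\sum_{t=m}^nw_t\Delta_t\le w_ma_m+\sum_{t=m+1}^n(w_t-w_{t-1})a_t\le\frac{D^2}2\max\{w_m,w_n\}.
\end{equation}

\begin{lem}\label{lem:step}
The iterates of Algorithm~\ref{alg} satisfy
\begin{align}
\ip{v_t}{x_t-x^\star}&\le\alpha_t\Delta_t+\frac{L^2}{2\alpha_t}&&(t\ge1),\label{eq:loss}\\
\mu_t[g_t(x_{t+1})]_++\frac{s_t^2}2&\le\Delta_t+\frac{LD}{\alpha_t}&&(t\ge2).\label{eq:viol}
\end{align}
\end{lem}

\begin{proof}
The function $\varphi_t$ is $\alpha_t$-strongly convex. Comparing its minimizer with $(1-\theta)x_{t+1}+\theta x^\star\in\cK$ gives $\varphi_t(x_{t+1})+(1-\theta)\alpha_ta_{t+1}\le\varphi_t(x^\star)$ for $0<\theta<1$. Let $\theta\to0$ and use $[g_t(x^\star)]_+=0$ to obtain
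\[
\ip{v_t}{x_{t+1}-x^\star}+\lambda_t\gamma_t[g_t(x_{t+1})]_++\frac{\alpha_t}2s_t^2\le\alpha_t\Delta_t .
\]
For \eqref{eq:loss}, drop the penalty and add $\ip{v_t}{x_t-x_{t+1}}\le Ls_t\le\frac{\alpha_t}2s_t^2+\frac{L^2}{2\alpha_t}$. For \eqref{eq:viol}, use $\ip{v_t}{x_{t+1}-x^\star}\ge-LD$ and $\lambda_t\ge\eta_t$, and divide by $\alpha_t$.
\end{proof}

\subsection{Convex loss function case}

\begin{theorem}\label{thm:fixed}
Suppose that Assumptions~\ref{ass:X}--\ref{ass:g} hold. Let $c\in[\frac12,1)$ and $\varepsilon>0$, and run Algorithm~\ref{alg} with $\alpha_t=\eta_t=t^c$ and $\gamma_t=t^{c+\varepsilon}$. For fixed or time-varying constraints,
\begin{equation}\label{eq:R}
\E R_T\le\frac{d^2F^2}{2(1-c)}T^{1-c}+\frac{D^2}2T^c+2F .
\end{equation}
If $g_t=g$ for all $t$, then on every sample path
\begin{equation}\label{eq:V}
V_T\le[g(x_1)]_++[g(x_2)]_++\frac{D^2}2+\frac{dFD}{\varepsilon}\le2GD+\frac{D^2}2+\frac{dFD}{\varepsilon}.
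\end{equation}
\end{theorem}

\begin{proof}
\textbf{Part (i): regret.} Lemma~\ref{lem:chord} gives $f_t(x_t)-f_t(x^\star)\le\E_t\ip{v_t}{x_t-x^\star}+2F/T$. Insert \eqref{eq:loss}, sum over $t$ and take expectations. Then \eqref{eq:R} follows from \eqref{eq:tele} with $w_t=\alpha_t$ and from $\sum_{t\le T}t^{-c}\le T^{1-c}/(1-c)$.

\textbf{Part (ii): violation.} Here $\mu_t=t^{c+\varepsilon}$. By \eqref{eq:viol}, and \eqref{eq:tele} with $w_t=1/\mu_t\le1$,
\[
\sum_{t=2}^{T}[g(x_{t+1})]_+\le\sum_{t=2}^T\frac{\Delta_t}{\mu_t}+LD\sum_{t\ge2}t^{-2c-\varepsilon}\le\frac{D^2}2+\frac{LD}\varepsilon .
\]
Each of the first two rounds contributes at most $GD$, because $g(x^\star)\le0$.
\end{proof}

\begin{theorem}\label{thm:varying}
With the assumptions and parameters of Theorem~\ref{thm:fixed} and time-varying constraints, on every sample path
\[
V_T\le\min\Bigl\{G^2+2dFD+D^2,\ \ \frac{G^2}4+11dFD+2D^2\Bigr\}\,T^{1-c/2}.
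\]
\end{theorem}

\begin{proof}
Take any nondecreasing weights with $w_t\ge1/\mu_t$. For $t\ge2$, the Lipschitz condition, the inequality $Gs\le\frac{ws^2}2+\frac{G^2}{2w}$ and \eqref{eq:viol} give
\[
[g_t(x_t)]_+\le[g_t(x_{t+1})]_++Gs_t\le w_t\Bigl(\Delta_t+\frac{LD}{\alpha_t}\Bigr)+\frac{G^2}{2w_t}.
\]
Also $[g_1(x_1)]_+\le GD\le\frac{w_1D^2}2+\frac{G^2}{2w_1}$. Summing with \eqref{eq:tele}, we get
\begin{equation}\label{eq:weights}
V_T\le\frac{(w_1+w_T)D^2}2+\sum_{t=1}^T\Bigl(\frac{LDw_t}{\alpha_t}+\frac{G^2}{2w_t}\Bigr).
\end{equation}
The choice $w_t=t^{c/2}$ gives the first constant, since $\sum_{t\le T}t^{-c/2}\le2T^{1-c/2}$ and $T^{c/2}\le T^{1-c/2}$.

The second constant serves only to match the coefficient of $G^2$ in \citet{hikima}. Take $w_t=2T^{c/2}\omega_t$, where $\omega_t=1$ if $T<16$ and $\omega_t=\frac43(t/T)^{1/4}$ otherwise. In both cases
\[
w_t\ge1,\qquad\omega_1+\omega_T\le2,\qquad\sum_{t\le T}\frac1{\omega_t}\le T,\qquad\sum_{t\le T}\frac{\omega_t}t\le\frac{16}3 .
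\]
Substitute these in \eqref{eq:weights}, using $1/\alpha_t\le T^{1-c}/t$.
\end{proof}

This completes the proof of the main result.

\begin{remark}[Comparison of constants]
The three bounds printed in \citet{hikima} are
\begin{gather*}
\Bigl(\frac{9F^2d^2}{4(1-c)}+\frac{D^2}2+2F\Bigr)T^{\max\{c,1-c\}},\qquad
\frac{27F^2d^2}4+\frac{3FdD(1+\varepsilon)}\varepsilon+D^2,\\
\Bigl(\frac{27F^2d^2+G^2}4+3FdD\Bigl(8+\frac1\varepsilon\Bigr)+2D^2\Bigr)T^{1-c/2}.
\end{gather*}
Ours are no larger, term by term, apart from the two unavoidable initial terms in \eqref{eq:V}. The original proof omits $[g(x_1)]_+$ and uses $\lambda_1\ge\eta_1$. If one starts from a feasible $x_1$ with $\lambda_1=\eta_1$, then \eqref{eq:viol} also holds for $t=1$. Part~(ii) then gives $V_T\le D^2/2+dFD(1+1/\varepsilon)$, which is below the printed constant.
\end{remark}

\subsection{Strongly convex loss function case}

The same lemmas give the rates in Theorems~3 and~4 of \citet{hikima}, the latter without its logarithm.

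\begin{assumption}[Strong convexity]\label{ass:sc}
There is $\sigma>0$ such that $f_t-\frac\sigma2\|\cdot\|^2$ is convex for every $t$.
\end{assumption}

\begin{theorem}
Suppose that Assumptions~\ref{ass:X}--\ref{ass:sc} hold. Run Algorithm~\ref{alg} with $\alpha_t=\sigma t$ and with $\gamma_t,\eta_t$ as in Theorem~\ref{thm:fixed}. Then
\[
\E R_T\le\frac{d^2F^2}{2\sigma}(1+\log T)+2F+3\sigma D,\qquad
V_T\le\Bigl(\frac{G^2}\sigma+2dFD+\sigma D^2\Bigr)\sqrt T .
\]
For a fixed constraint, $V_T\le2GD+\sigma D^2/2+dFD/\varepsilon$.
\end{theorem}

\begin{proof}
Now $1/\mu_t=\sigma t^{1-2c-\varepsilon}$ is decreasing and at most $\sigma$. The violation bounds follow from \eqref{eq:weights} with $w_t=\sigma\sqrt t$, and from the computation in Part~(ii) above.

The function $f_t-\frac\sigma2\|\cdot-z_t\|^2$ is convex and $(F+\sigma D)$-Lipschitz on $\cX$, and its two-point estimator is again $v_t$. Apply Lemma~\ref{lem:chord} to it. Since $\|x_t-z_t\|\le1/T$, we have $\|x^\star-z_t\|^2-\|x_t-z_t\|^2\ge2a_t-2D/T$, and so
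\[
f_t(x_t)-f_t(x^\star)\le\E_t\ip{v_t}{x_t-x^\star}-\sigma a_t+\frac{2F+3\sigma D}T .
\]
Insert \eqref{eq:loss}, sum and take expectations, noting that $\sum_{t\le T}(t\Delta_t-a_t)=-Ta_{T+1}\le0$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:concl}

The guarantees for the rectified penalty method under two-point feedback follow from a reflection of the sphere and one proximal inequality. The proof uses the multiplier only through $\lambda_t\ge\eta_t$ for $t\ge2$, so the bounds also hold for the preset choice $\lambda_t=\eta_t$. It does rely on having the whole function $g_t$ in the proximal step. It would be interesting to find an equally short argument when $g_t$, too, is seen only at two points.

\appendix

\section{Necessity of the corrections}\label{app}

Each example uses Hikima's algorithm, a fixed constraint, and the parameters of Theorem~\ref{thm:fixed}.

\paragraph{The expectation.}
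Let $\cX=[-2,2]^2$, $\xi\le\frac12$, $f_t(p,q)=p$, $g(p,q)=-1-p$ and $x_1=0$. We may take $x^\star=(-1,0)\in\cK$. With positive probability, the first coordinate of every $u_t$ has absolute value at most $1/(4T)$, so that $\|v_t\|\le1/(2T)$. On this event, induction gives $x_{t+1}=x_t-v_t/\alpha_t$ and $\|x_{t+1}\|\le t/(2T)$. Hence $R_T\ge T/2$.

\paragraph{The first two rounds.}
Let $\cX=[-2,2]$, $\xi\le\frac12$, $f_t=0$, $g(x)=Gx$ and $x_1=1$. Since $\lambda_1=0$, we get $x_2=1$, and so $V_T\ge2G$ for $T\ge2$. The printed constant does not depend on $G$, so it is exceeded when $G$ is large.

\paragraph{The comparator.}
Let $\cX=[-1,1]^2$, which forces $\xi\ge\delta=1/T$. Take
\[
f_t(p,q)=p,\qquad g(p,q)=1-q-\xi(1+p).
\]
The constants $F=1$, $G=\sqrt2$ and $D=2\sqrt2$ are valid for all $T$ and $\xi$, and $x^\star=(-1,1)\notin\cK$. On $\cK$ we have $g(p,q)\ge-\xi p$, and hence $[g(p,q)]_+\ge[-p]_+/T$.

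The point $(0,1-\xi)$ is feasible and lies in $\cK$, so \eqref{eq:viol} holds with this point in place of $x^\star$. Write $x_t=(p_t,q_t)$, let $T\ge4$ be even, and sum \eqref{eq:viol} over $T/2\le t<T$:
\[
\frac{(T/2)^{c+\varepsilon}}T\sum_{T/2<t\le T}[-p_t]_+\le\frac{D^2}2+LD\,(T/2)^{1-c}.
\]
The sum on the left is therefore $O(T^{2-2c-\varepsilon})=o(T)$. Every term of $R_T=\sum_t(1+p_t)$ is nonnegative, so $R_T\ge T/2-o(T)$ on every sample path. Version~B satisfies \eqref{eq:R} on the same instance.

\end{document}
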